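# Projection Pursuit Density Approximation Need Not Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection pursuit approximates a density by repeatedly correcting the one-dimensional marginal that fits worst. Huber (1985) proved weak convergence and left strong convergence open. Jones (1987) proved strong convergence for least squares regression, with no regularity conditions. This paper shows that the analog of Jones's theorem for densities is false. There are a target and a starting density in the plane, with bounded ratio, for which the algorithm never comes within $1/5$ of the target in $L_1$ and removes an arbitrarily small fraction of the relative entropy. A learning rate does not help. Secondly, capping the multiplicative corrections restores convergence for every target and every start at finite relative entropy.

## 1 Introduction

A density on $\mathbb R^d$ is hard to fit directly, whereas its one-dimensional marginals are easy to fit. *Projection pursuit density approximation* (Friedman et al., 1984; Huber, 1985) therefore finds the direction in which the current approximation has the worst marginal, corrects that marginal by a multiplicative factor, and repeats. The approximations converge weakly to the target. This paper addresses two further questions.

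**(Q1)** Do they converge in relative entropy, or at least in $L_1$, whenever the initial relative entropy is finite? Huber left strong convergence open for both regression and densities. Jones (1987) settled regression by a Hilbert space argument. I know of no later answer for densities.

**(Q2)** If they do not, what must be added to the algorithm to guarantee convergence without assumptions on the densities?

**Main results.** Let $f$ be the target and $g_0$ the starting density. For a unit vector $a$, write $f_a$ for the density of $a\cdot x$ under $f$. Set
$$D(f\|g):=\int\Big(f\ln\frac fg-f+g\Big),\qquad \Gamma_n:=\sup_a D(f_a\|g_{n,a}).$$
A *greedy run* with learning rate $\eta\in(0,1]$ is a sequence of probability densities
$$g_{n+1}(x)\ \propto\ g_n(x)\left(\frac{f_{a_n}(a_n\cdot x)}{g_{n,a_n}(a_n\cdot x)}\right)^{\eta},\tag{1}$$
where each $a_n$ satisfies $D(f_{a_n}\|g_{n,a_n})\ge\Gamma_n/2$. The classical algorithm takes $\eta=1$ and an exact maximizer. By Jensen's inequality the right side of (1) has integral at most one, so
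$$D(f\|g_{n+1})\le D(f\|g_n)-\eta\Gamma_n/2.\tag{2}$$
Thus $\Gamma_n\to0$, which gives Huber's weak convergence. The first theorem resolves **(Q1)** in the negative.

**Theorem 1.** *Let $\varepsilon>0$ and $\eta\in(0,1]$ be given. There exist probability densities $f,g_0$ on $[0,1]^2$ and a constant $c>0$, with $cf\le g_0\le f/c$ and $D(f\|g_0)\le\frac12+\varepsilon$, such that every greedy run with learning rate $\eta$ satisfies*
$$D(f\|g_n)\ge\tfrac12-\varepsilon\qquad\text{and}\qquad\int|g_n-f|\ge\tfrac15\qquad\text{for all }n.$$

Since $g_n\to f$ weakly, no subsequence converges in $L_1$.

For **(Q2)**, fix caps $3\le\Lambda_0\le\Lambda_1\le\cdots$. A *capped run* sets
$$g_{n+1}(x)=g_n(x)\,h_n(a_n\cdot x),\qquad h_n:=\min\{f_{a_n}/g_{n,a_n},\ \Lambda_n\},$$
without renormalizing. The direction $a_n$ must achieve at least half the supremum, over directions, of the resulting decrease in $D(f\|\cdot)$.

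**Theorem 2.** *Let probability densities $f,g_0$ on $\mathbb R^d$ with $D(f\|g_0)<\infty$ be given, and suppose $\sum_{n\ge1}1/(n\ln\Lambda_n)=\infty$. Then every capped run satisfies $D(f\|g_n)\to0$ and $g_n\to f$ in $L_1$.*

Constant and polynomially growing caps both qualify. In particular, the classical algorithm converges along any run whose multipliers are bounded by a polynomial in $n$, since such a run is a capped run.

The densities in Theorem 1 are unbounded and highly oscillatory. Whether the uncapped algorithm always converges from a *Gaussian* start is not decided here.

**Illustrative example.** The following informal picture explains Theorem 1. Consider many $\pm1$ coins, and suppose only single-coin marginals can be corrected. Under the target the coins are fair, except on a rare event of probability $p$, the *anchor*, where their mean vector is $Re$. Here $e$ is a unit vector with tiny entries, and $1\ll R\ll1/p$.

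Suppose the current approximation gives the coins mean $-e$ off the anchor, which costs about $1/2$ in relative entropy. If it also gives the anchor mass about $1/R$, the two errors cancel in every marginal, and the algorithm is stuck.

Now let the algorithm correct the anchor's mass too, but only one small piece at a time. These corrections are asymmetric. An overweight piece is off by a modest factor, since its mass is at most one. An underweight piece can be off by a factor $e^{-R}$, and restoring it earns a large gain. Anchors are therefore installed quickly and removed slowly. The construction uses infinitely many anchors with slowly turning vectors $e$, each installed before its predecessor is removed.

**Regression and boosting.** Let $X$ have density $g_0$, and let $Y$ given $X$ be Poisson with mean $f(X)/g_0(X)$. The classical algorithm is then forward stagewise minimization, from $w=0$, of the convex risk
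$$\mathcal R(w):=\mathbb E\big[e^{w(X)}-Yw(X)\big]$$
over sums of ridge functions. This is generalized projection pursuit regression (Lingjærde and Liestøl, 1998). Here $g_0$ is the design density, which is arbitrary in Jones's theorem. So that theorem fails for the Poisson likelihood, even with a bounded optimal predictor.

Earlier convergence theorems for population boosting use $\pm1$-valued trees (Breiman, 2004), curvature conditions (Bickel et al., 2006), or restricted step sizes (Zhang and Yu, 2005). Greedy algorithms are known to diverge for specially constructed norms and dictionaries (Livshits, 2003), whereas Theorem 1 uses the standard loss and all ridge functions. For finitely many prescribed marginals, (1) is the update of iterative proportional fitting; see Rüschendorf (1995), Nutz and Wiesel (2022), and Eckstein and Lakhal (2025).

The dual view in Section 2 resembles that of Telgarsky, Dudík, and Schapire (2015), who analyze convex risks without minimizers through reweightings that satisfy the dual constraints. The proof of Theorem 2 uses Jones's choice of a subsequence with unusually small gains. Slow rotation through infinitely many orthogonal directions is borrowed from counterexamples for alternating projections (Hundal, 2004).

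**Outline.** Section 2 sets up the duality behind both theorems. Section 3 gives the construction and outlines the proof of Theorem 1. Complete proofs are in the appendices.

**Basic notation.** Points of the unit square are $x=(t,y)$, Lebesgue measure on it is $\lambda$, and $\mathbb E_t$ is the integral over $t\in[0,1]$. The relative entropy between Bernoulli laws is $\mathrm{kl}$, and $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ are absolute.

## 2 Duality: Certificates of stalling and of convergence

Up to a constant, $\mathcal R(w)=D(f\|g_0e^w)$, and its infimum over finite sums of ridge functions need not be attained. The dual problem minimizes $D(q\|g_0)$ subject to $q_a=f_a$ for the available directions $a$. These are the counterparts of the decorrelation constraints of Telgarsky et al. (2015).

### 2.1 Warm-up: Exact feasibility

Let $w$ be a finite sum of bounded ridge functions, and let $q$ satisfy the constraints for the directions in $w$. Then $\int qw=\int fw$. When the terms are finite, this gives the classical identity (Csiszár, 1975)
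$$D(f\|ge^w)-D(q\|ge^w)=D(f\|g)-D(q\|g).\tag{3}$$
The right side is therefore a lower bound on the error of any run from $g$ that uses only those directions. The stuck approximation in the example is such a certificate $q$.

When all directions are available, only $q=f$ is feasible. No single certificate can prove Theorem 1, and the construction must replace its certificate infinitely often.

### 2.2 Approximate feasibility

Along a capped run, the iterates themselves are nearly feasible, and they nearly close the duality gap.

**Lemma 3.** *Let a capped run be given, and set $\delta_n:=D(f\|g_n)-D(f\|g_{n+1})$.*

(i) *Every ridge function $\phi$ with $|\phi|\le\frac12$ satisfies $\int(g_n-f)\phi\le2\delta_n+\int f\phi^2$.*

(ii) *For $K<n$, $\ D(g_n\|g_K)\le4n\delta_n\ln\Lambda_n+6\sum_{k\ge K}\delta_k$.*

Theorem 2 follows by letting $n\to\infty$ along a suitable subsequence. The factor $\ln\Lambda_n$ marks where the argument fails without caps: a step may multiply a small set by an enormous factor.

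## 3 Non-convergence via a moving difficult set

Telgarsky et al. (2015) isolate a *difficult set*, on which the dual constraints force any progress to be paid for elsewhere. Anchors create this situation for a limited time.

**Preliminaries.** Fix a large integer $m_0$ and set $j_0:=2^{m_0}$. There are countably many *bits* $\xi_k$ of two kinds: *coins*, with values $\pm1$, and *keys*, with values $0,1$.

The coins form disjoint blocks $B_m$, $m\ge m_0$, with $|B_m|=2^{30(m+2)}$. Let $u_m:=|B_m|^{-1/2}\mathbf 1_{B_m}$. For a *level* $j\ge j_0$ with $2^m\le j<2^{m+1}$, define
$$I_j:=B_m\cup B_{m+1},\qquad \alpha_j:=\tfrac\pi2(2^{-m}j-1),\qquad e_j:=u_m\cos\alpha_j+u_{m+1}\sin\alpha_j,$$
$$R_j:=j^{15},\quad p_j:=j^{-18},\quad N_j:=(j!)^6,\quad \kappa_j:=p_j/N_j,\quad\gamma_j:=j^{-11}/N_j.$$
Level $j$ has $N_j$ keys. The entries of $R_je_j$ lie in $[0,\frac12]$.

The target law $P_*$ of the bits is as follows. Draw a *label* $Z$, equal to each key of level $j$ with probability $\kappa_j$, and to $0$ with the remaining probability $p_0$. If $Z$ is a key, that key equals $1$. All other keys equal $0$. Given $Z$, the coins are independent with mean vector $\beta^Z$, where $\beta^0=0$ and $\beta^k=R_je_j$ for a key $k$ of level $j$.

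Let $\Pi$ be the product law with fair coins and with keys of level $j$ equal to $1$ with probability $\kappa_j$. The key probabilities are summable, so $P_*$ has a density with respect to $\Pi$ of the form
$$F(\xi)=\sum_zc_z\,\mathbf 1[Z=z]\prod_{\text{coins }i}(1+\beta^z_i\xi_i),\tag{4}$$
where $Z$ is read off from the keys. The initial likelihood ratio is
$$\rho_0(\xi):=\prod_{i\in B_{m_0}}\frac{1-e_{j_0,i}\,\xi_i}{1-e_{j_0,i}\,\beta_i^Z}.$$
It satisfies $\mathbb E_{P_*}[\rho_0\mid Z]=1$. Only finitely many keys affect the denominator, so $\rho_0$ is a finite product of positive functions of single bits.

### 3.1 Planting the bits in the plane

Enumerate the bits as $k=1,2,\dots$, and let $\pi_k:=\Pi(\xi_k=1)$. Each $1/\pi_k$ is an integer. Given positive integers $M_k,L_k$, define $\xi_k$ on the square by
$$\xi_k(t,y)=1\iff\text{the fractional part of }L_k^{\lceil M_kt\rceil}(y+L_kt)\text{ is less than }\pi_k.$$
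Thus $\xi_k$ is nearly a ridge function, but its frequency differs greatly between the $M_k$ vertical *strips* on which $\lceil M_kt\rceil$ is constant.

Let $U_k$ be the number of cells in a finite partition of the square, up to null sets, into convex cells on which $\xi_1,\dots,\xi_{k-1}$ and $\lceil M_kt\rceil$ are constant. A *planting* is a sequence $(M_k,L_k)$ such that

- $L_k\ge16$ and $\sqrt{L_k}\ge M_kU_k$;
- for $k\ge2$, $L_k$ is a multiple of $4L_{k-1}^{M_{k-1}}/\pi_{k-1}$.

Each $M_k$ may be chosen freely, after which a suitable $L_k$ exists.

**Lemma 4.** *For every planting, the conditional law of $\xi(x)$ given $t$ under $\lambda$ is $\Pi$.*

Consequently $f:=F(\xi(x))$ and $g_0:=f\cdot\rho_0(\xi(x))$ are probability densities with bounded ratio. Write $P:=f\lambda$, $\rho_n:=g_n/f$, and $Q_n:=\rho_nP$. The update (1) becomes
$$\rho_{n+1}\propto\rho_n\,\mathbb E_P[\rho_n\mid\mathcal G_n]^{-\eta},\tag{5}$$
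with $\mathcal G_n=\sigma(a_n\cdot x)$. For a finitely supported vector $e$ indexed by coins, define
$$D_n:=-\mathbb E_P\ln\rho_n,\qquad V_n:=\mathbb E_P|\rho_n-1|,\qquad A_n(e):=-\mathbb E_t\,\mathbb E_{Q_n}\big[\langle e,\xi\rangle\bigm|t,\,Z=0\big].\tag{6}$$
The first two are the errors in Theorem 1. The third measures the tilt of the coins, and $A_0(e_{j_0})=1$.

The algorithm may use any direction, so its steps cannot be tracked exactly. Over a bounded number of steps, however, very fine bits behave like independent coordinates.

Fix $r\ge0$ and the first $r$ pairs of a planting. The *$r$-hybrid* keeps the bits $\xi_k(x)$, $k\le r$, and replaces the others by new coordinates $\omega_k$, called *free* bits. Let $\hat\lambda$ be the product of $\lambda$ and the $\Pi$-law of the free bits, and let $\hat P:=F\hat\lambda$. Under $\hat P$, the variable $t$ is uniform and independent of the bits, which have law $P_*$.

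A *hybrid run* starts from $\rho_0$ and follows (5) under $\hat P$. Each $\mathcal G_n$ is an arbitrary field of one of two kinds:
$$\sigma(a\cdot x),\qquad\text{or}\qquad\sigma\big(t,\ \omega_k\mathbf 1[t\le c]\big)\ \text{ with }k>r,\ c\in[0,1].\tag{7}$$
The quantities (6) are defined in the same way. Time $n$ is *$\gamma$-settled* if every free bit $k$ satisfies
$$\mathbb E_t\,\mathrm{kl}\big(P_*(\xi_k=1)\,\big\|\,Q_n(\omega_k=1\mid t)\big)\le\gamma.$$

**Lemma 5.** *Let $r,T$ be given, along with plantings indexed by $\nu\to\infty$ which share their first $r$ pairs and have $M_k\ge\nu$ for all $k>r$. For each, let $T$ steps of (1) in arbitrary directions be given. Then there are a subsequence and an $r$-hybrid run such that, for every $n\le T$:*

(i) *the quantities (6) converge to those of the hybrid run;*

(ii) *if $\Gamma_n\le\gamma$ for all $\nu$, then time $n$ of the hybrid run is $\gamma$-settled.*

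### 3.2 Proof outline for Theorem 1

Fix a level $j$. Let $r_j$ be the largest $r$ for which the coins in $I_j$ and the keys of levels in $(j/4,j]$ are all free. Each bit is involved for only finitely many $j$, so $r_j\to\infty$. The next three lemmas concern an arbitrary $r_j$-hybrid run, with $j_0$ larger than an absolute constant.

By induction, such a run has the form
$$\rho_n=b_n(x)\prod_{\text{free coins }i}\big(1-s_{n,i}(t)\,\omega_i\big)\prod_{\text{free keys }k}e^{K_{n,k}(t)\,\omega_k},\tag{8}$$
with finitely many nontrivial factors, each bounded away from zero and infinity. A step of the first kind changes only $b_n$. A step of the second kind changes $b_n$ and the factor of its own bit. Write $s_n:=(s_{n,i})_{i\in I_j}$. Then $A_n(e)=\mathbb E_t\langle e,s_n\rangle$ for $e$ supported on $I_j$.

First, a tilt of the coins forces an error.

**Lemma 6.** *$D_n\le D_0\le\frac12+O(1/j_0)$, and*
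$$D_n\ge\tfrac{p_0}2\,\mathbb E_t\|s_n\|^2,\qquad V_n\ge p_0\,\mathbb E_t\big[1-e^{-\|s_n\|^2/4}\big].$$

Second, an installed anchor holds the tilt. This is a one-sided, approximate version of (3).

**Lemma 7.** *Let $n_0\le n\le2/(\eta\gamma_j)$. Suppose either that $n_0=0$, or that $j>j_0$ and $n_0$ is $\gamma_{j-1}$-settled. Then $A_n(e_j)\ge A_{n_0}(e_j)-O(j^{-2})$.*

Third, the dual constraints pass the tilt to the next anchor.

**Lemma 8.** *If $n$ is $\gamma_j$-settled, then $A_n(e_{j+1})\ge A_n(e_j)-O(j^{-2})$.*

To prove Theorem 1, divide a greedy run into stages, with stage $j$ ending when $\Gamma_n$ first falls to $\gamma_j$. By (2), the stages have lengths bounded in advance. Lemma 5 therefore transfers the three lemmas to any sufficiently fine planting. The losses $O(j^{-2})$ are summable, so the tilt never disappears.

## Appendix A. Proofs from Section 2

**Proof of Lemma 3.** (i) Multiplying $g_n$ by $h(a\cdot x)$ lowers the divergence by
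$$\int\big(f_a\ln h+g_{n,a}(1-h)\big).\tag{9}$$
Over $0\le h\le\Lambda_n$, the capped multiplier maximizes the integrand pointwise. Hence (9) is at most $2\delta_n$ for every such $h$ and every $a$. Take $h=1-\phi$ and use $-\ln(1-\phi)\le\phi+\phi^2$.

(ii) Let $v_k:=\ln h_k(a_k\cdot x)$ and $\tilde v_k:=\max\{v_k,-1\}$. For $a=a_k$, wherever $f_a>0$ we have $g_{k,a}(1-h_k)\ge f_a(1/h_k-1)$, with equality if the cap is inactive. Where $f_a=0$, the integrand in (9) is nonnegative. Therefore
$$\delta_k\ge\int f\,(v_k+e^{-v_k}-1)\ge\tfrac13\int f\min\{v_k^2,|v_k|\}.$$
Put $\ell:=\ln\Lambda_n\ge1$. For $k<n$ we have $|\tilde v_k|\le\ell$, and so
$$\int f\tilde v_k^2\le3\ell\delta_k,\qquad\int f(\tilde v_k-v_k)\le3\delta_k.$$
Part (i) with $\phi=\tilde v_k/(2\ell)$ now gives
$$\int g_nv_k\le\int g_n\tilde v_k\le\int fv_k+4\ell\delta_n+\tfrac92\delta_k.$$
By (9), $\int fv_k=\delta_k+\int g_{k+1}-\int g_k$. Sum over $K\le k<n$ and use $\sum v_k=\ln(g_n/g_K)$ on $\{g_n>0\}$. ∎

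**Proof of Theorem 2.** We have $\sum\delta_n\le D(f\|g_0)<\infty$. Apply Lemma 3(i) to $\pm\theta\cos(z\cdot x)$ and $\pm\theta\sin(z\cdot x)$, and let $n\to\infty$ and then $\theta\to0$. The Fourier transforms of $g_n$ converge pointwise to that of $f$, so $g_n\to f$ weakly.

The condition on the caps forces $\liminf n\delta_n\ln\Lambda_n=0$. Since $D(\cdot\|g_K)$ is weakly lower semicontinuous, Lemma 3(ii) yields
$$D(f\|g_K)\le6\sum_{k\ge K}\delta_k\longrightarrow0.$$
Convergence in $L_1$ follows from $D(f\|g)\ge\int(\sqrt f-\sqrt g)^2$. ∎

## Appendix B. Proofs from Section 3.1

**Proof of Lemma 4.** Fix $t>0$ and regard $y$ as a point of $\mathbb R/\mathbb Z$. The bit $\xi_k$ equals $1$ with probability $\pi_k$. It is constant on each arc of a partition of the circle into arcs of length $\pi_k/L_k^{\lceil M_kt\rceil}$. This length is an integer multiple of $1/L_{k+1}$, which is a period of all later bits. Hence $\xi_k$ is independent of $(\xi_l)_{l>k}$. ∎

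In the setting of Lemma 5, call a bounded Borel function $H(x,\omega)$ *finitary* if it depends on finitely many free bits. Let $H^\nu(x)$ be the result of substituting the bits of the $\nu$-th planting for $\omega$, and let $P^\nu$ be that planting's target measure. Conditional expectations of $H$ are taken in versions with the same bounds as $H$.

**Lemma 9.** *Every finitary $H$ satisfies $\mathbb E_{P^\nu}H^\nu\to\mathbb E_{\hat P}H$. Moreover, given unit vectors $a^\nu$, there are a subsequence and a field $\mathcal G$ as in (7) such that every finitary $H$ satisfies*
$$\big\|\mathbb E_{P^\nu}[H^\nu\mid a^\nu\cdot x]-(\mathbb E_{\hat P}[H\mid\mathcal G])^\nu\big\|_{L_1(P^\nu)}\to0.$$
*For $a^\nu=(1,0)$ one may take $\mathcal G=\sigma(t)$. For $a^\nu\propto(L_k,1)$ with $k>r$ one may take $\mathcal G=\sigma(t,\omega_k)$. Neither case needs a subsequence.*

**Proof.** *Step 1: geometry.* Consider chords of the square perpendicular to a unit vector $a=(a_1,a_2)$. Along them, $y+L_kt$ changes at speed $\Delta_k:=|a_1-L_ka_2|$.

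Call bit $k$ *resonant* if $\Delta_k<\frac14$. In that case $|a_1|>0.99$ and $0.74<L_k|a_2|<1.25$. Since $L_{k+1}\ge4L_k$, at most one bit is resonant.

Call the $i$-th strip of bit $k$ *fast* if $L_k^i\Delta_k\ge L_k^{1/2}$, and *slow* if $L_k^i\Delta_k\le L_k^{-1/2}$. All strips of a nonresonant bit are fast. For a resonant bit, the slow strips form a set $\{t\le c\}$, and all remaining strips except possibly the first are fast.

Let $\chi_k:=\mathbf 1[\text{bit }k=1]-\pi_k$ and $\chi_S:=\prod_{k\in S}\chi_k$. Two estimates are needed.

(a) Let $S$ be a finite nonempty set of free bits, let $l:=\max S$, and let $b\in C^1$ vanish outside the fast strips of $l$. Almost every chord splits into at most $U_l$ segments on which the earlier bits and the strip of $l$ are constant. On each segment in a fast strip, $\chi_l^\nu$ has mean zero over its period, which is at most $L_l^{-1/2}$. Integration by parts on each segment gives
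$$\big\|\mathbb E_\lambda[b\chi_S^\nu\mid a\cdot x]\big\|_{L_1(\lambda)}\le C_bU_lL_l^{-1/2}\le C_b/\nu,$$
where $C_b$ depends only on $b$.

(b) Let $k>r$ be resonant. Then $t$ varies by at most $2/L_k$ along a chord. Along a chord inside a slow strip, the phase of bit $k$ varies by at most $2L_k^{-1/2}$, and this phase is uniform modulo one under $\lambda$. So on the slow strips, outside a set of measure $O(M_k/L_k+L_k^{-1/2})=O(1/\nu)$, the bit $\xi_k(x)$ equals its value at the midpoint of the chord through $x$. That value is a function of $a\cdot x$.

*Step 2: the lemma for $\lambda,\hat\lambda$ in place of $P^\nu,\hat P$.* By linearity it suffices to treat $H=b(x)\chi_S$, and $b$ may be approximated in $L_1(\lambda)$. Convergence of expectations follows from (a) with $a=(1,0)$.

Pass to a subsequence with $a^\nu\to a$. For continuous $b$, the chord averages through each interior point converge. Hence $\mathbb E_\lambda[b\mid a^\nu\cdot x]\to\mathbb E_\lambda[b\mid a\cdot x]$ in $L_1$, which handles $S=\emptyset$.

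If every fixed free bit is eventually nonresonant, take $\mathcal G=\sigma(a\cdot x)$. For $S\ne\emptyset$ the hybrid conditional expectation is zero, and (a) applies.

Otherwise, pass to a subsequence on which one free bit $k$ is always resonant and its thresholds converge to some $c$. Then $a=\pm(1,0)$. Take $\mathcal G=\sigma(t,\omega_k\mathbf 1[t\le c])$. We may assume that $b\in C^1$ has compact support in either $\{t>c\}$ or $\{t<c\}$. In the first case, or if $k\notin S$, estimate (a) again handles $S\ne\emptyset$. In the second case with $k\in S$, estimate (b) lets us pull $\chi_k^\nu$ out of the conditional expectation with error $o(1)$. The factor $\chi_k$ also comes out of the hybrid conditional expectation. This reduces the claim to $S\setminus\{k\}$.

The two special cases follow because $\Delta_k=1$ for every $k$ when $a=(1,0)$, and $\Delta_k=0$ when $a\propto(L_k,1)$.

*Step 3: change of measure.* Choose $F'$ depending on finitely many bits with $\|F-F'\|_{L_1(\Pi)}\le\theta$. By Lemma 4, the same bound holds under $\hat\lambda$ and under every planting. Applying Step 2 to $HF'$ and letting $\theta\to0$ gives convergence of expectations.

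Let $H_1:=\mathbb E_{\hat P}[H\mid\mathcal G]$ and $H_2:=H-H_1$. By Step 2, $H_1^\nu$ is within $o(1)$ in $L_1(\lambda)$ of a uniformly bounded function of $a^\nu\cdot x$. The densities of the $P^\nu$ are identically distributed, hence uniformly integrable, so the same holds in $L_1(P^\nu)$. This proves the claim for $H_1$.

For $H_2$,
$$\big\|\mathbb E_{P^\nu}[H_2^\nu\mid a^\nu\cdot x]\big\|_{L_1(P^\nu)}\le\big\|\mathbb E_\lambda[(H_2F')^\nu\mid a^\nu\cdot x]\big\|_{L_1(\lambda)}+\theta\|H_2\|_\infty.$$
By Step 2, the first term on the right tends to $\|\mathbb E_{\hat\lambda}[H_2F'\mid\mathcal G]\|_{L_1(\hat\lambda)}$. This is at most $\theta\|H_2\|_\infty$, because $\mathbb E_{\hat\lambda}[H_2F\mid\mathcal G]=0$. Let $\theta\to0$. ∎

**Proof of Lemma 5.** Apply Lemma 9 to the directions of each of the $T$ steps, obtaining $\mathcal G_0,\dots,\mathcal G_{T-1}$. Let $\hat\rho_n$ be the resulting hybrid run; each $\hat\rho_n$ is finitary.

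Every run of (5) satisfies $\|\ln\rho_n\|_\infty\le3^n\|\ln\rho_0\|_\infty$, so the powers, products and normalizations in (5) are Lipschitz on the relevant ranges. By induction and Lemma 9,
$$\|\rho_n-\hat\rho_n^{\,\nu}\|_{L_1(P^\nu)}\to0.$$
This gives convergence of $D_n$ and $V_n$.

The integrand of $A_n(e)$ is a ratio of two conditional expectations given $t$, with denominator at least $p_0\inf\rho_n$. The indicator $\mathbf 1[Z=0]$ can be approximated in $L_1(P_*)$, hence uniformly in $\nu$, by functions of finitely many keys. So Lemma 9 with $a^\nu=(1,0)$ completes (i).

For (ii), take $a^\nu\propto(L_k,1)$. Since $D(f_a\|g_{n,a})=-\mathbb E_P\ln\mathbb E_P[\rho_n\mid a\cdot x]$, Lemma 9 gives
$$-\mathbb E_{\hat P}\ln\mathbb E_{\hat P}[\hat\rho_n\mid t,\omega_k]\le\gamma.$$
The left side is the relative entropy between the two laws of $(t,\omega_k)$. The chain rule finishes the proof. ∎

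## Appendix C. Proofs from Section 3.2

Write $q_z(t):=Q_n(Z=z\mid t)$, and drop the index $n$ when it is fixed. By (4) and (8), given $t$ and $Z=z$, the free coins are independent under $Q_n$ with means
$$\frac{\beta_i^z-s_i}{1-\beta_i^zs_i}.\tag{10}$$

**Proof of Lemma 6.** Monotonicity of $D_n$ follows as in (2). Put $e:=e_{j_0}$. Given $Z=0$, the mean of $-\ln\rho_0$ is $-\frac12\sum_i\ln(1-e_i^2)=\frac12+O(1/j_0)$. Given any other label $z$, it is at most $\sum_i(-e_i\beta_i^z+e_i\beta_i^z+e_i^2)=1$. Since $1-p_0=O(1/j_0)$, the bound on $D_0$ follows.

By data processing and the chain rule applied to $(t,Z,(\omega_i)_{i\in I_j})$,
$$D_n\ge\mathbb E_t\,\mathrm{kl}(p_0\|q_0)-\tfrac{p_0}2\,\mathbb E_t\sum_{i\in I_j}\ln(1-s_i^2).\tag{11}$$
This gives the lower bound on $D_n$.

On $\{Z=0\}$, the conditional expectation of $\rho_n$ given the same variables has the form $b(t)Y$, where $Y:=\prod_{i\in I_j}(1-s_i\omega_i)$. Averaging over the fair coins,
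$$\mathbb E|bY-1|\ge\mathbb E(\sqrt{bY}-1)^2\ge1-(\mathbb E\sqrt Y)^2.$$
Finally, $(\mathbb E\sqrt Y)^2=\prod_i\frac12\big(1+\sqrt{1-s_i^2}\big)\le e^{-\|s\|^2/4}$. ∎

Take $j_0$ large enough that $D_0\le1$ and $p_0\ge2/3$. Since $\mathrm{kl}(p_0\|q_0)\ge p_0\ln(1/q_0)-\ln2$, inequality (11) gives, at all times,
$$\mathbb E_t\|s\|^2\le3,\qquad\mathbb E_t\ln(1/q_0)\le3.\tag{12}$$
Also, $\mathrm{kl}(\kappa\|q)\ge\kappa\ln(\kappa/q)-\kappa+q\ge q/2-\kappa$. So at a $\gamma$-settled time, every free key $k$ of level $l$ satisfies
$$\mathbb E_t\ln(q_k/\kappa_l)\ge-1-\gamma/\kappa_l,\qquad\mathbb E_t\,q_k\le2\kappa_l+2\gamma.\tag{13}$$

**Proof of Lemma 7.** Let $k$ be a key of level $j$. This key and the coins in $I_j$ are free, so under $\hat P$ the conditional law of $x$ is the same given $Z=k$ as given $Z=0$. The factor $b_n(x)$ in (8) therefore cancels, and
$$\frac{q_k}{\kappa_j}=\frac{q_0}{p_0}\,e^{K_k}\prod_{i\in I_j}(1-R_je_{j,i}s_i).$$
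Let $\bar K_n$ and $G_n$ be the averages, over the $N_j$ keys of level $j$, of $\mathbb E_tK_{n,k}$ and $\mathbb E_t\ln(q_k/\kappa_j)$ respectively. Take logarithms, and use (12) together with $0\le-\ln(1-z)-z\le z^2$ for $|z|\le\frac12$. This gives
$$R_jA_n(e_j)=\bar K_n-G_n+O(1).\tag{14}$$

At all times, $G_n\le\ln(1/\kappa_j)=O(j^2)$. If $n_0=0$, then $G_{n_0}=0$. Otherwise (13) gives
$$G_{n_0}\ge-1-\gamma_{j-1}/\kappa_j=-1-(j-1)^{-11}j^{24}=-O(j^{13}).$$

Only a step of the second kind on key $k$ changes $K_k$. For $t>c$ the change is zero, and for $t\le c$ it is
$$\eta\ln\frac{\kappa_j(1-q_k)}{q_k(1-\kappa_j)}\ge\eta(\ln\kappa_j+\ln q_0),$$
because $1-q_k\ge q_0$. By (12), each step lowers $\bar K$ by at most $O(\eta j^2/N_j)$. There are at most $2/(\eta\gamma_j)=2j^{11}N_j/\eta$ steps, so $\bar K_n\ge\bar K_{n_0}-O(j^{13})$.

Compare (14) at times $n_0$ and $n$, and divide by $R_j=j^{15}$. ∎

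**Proof of Lemma 8.** For $i\in I_j$, set
$$\mu_i:=\mathbb E_{Q_n}[\omega_i\mid t],\qquad W_i:=\sum_zq_z\beta_i^z\in[0,\tfrac12].$$
By (10),
$$\mu_i+s_i=\sum_zq_z\beta_i^z\,\frac{1-s_i^2}{1-\beta_i^zs_i}.$$
Each fraction lies in $[1-|s_i|,1+|s_i|]$, so $|\mu_i+s_i-W_i|\le|s_i|W_i$. If $|s_i|\le\frac12$, this implies $W_i\le2(\mu_i+s_i)$, and hence $|s_i|W_i\le2s_i^2+|\mu_i|$. If $|s_i|>\frac12$, then $|s_i|W_i\le2s_i^2$ directly. In both cases,
$$|s_i-W_i|\le2s_i^2+2|\mu_i|.\tag{15}$$

Let $2^m\le j<2^{m+1}$ and $v:=-u_m\sin\alpha_j+u_{m+1}\cos\alpha_j$. This unit vector is supported on $I_j$, and the definitions give:

- $e_{j+1}=e_j\cos\vartheta+v\sin\vartheta$, where $\vartheta=\pi2^{-m-1}\le\pi/j$;
- $\|v\|_\infty\le j^{-15}$ and $\|v\|_1=O(j^{15})$;
- $\langle v,e_l\rangle\ge0$ for $l\ge j$;
- $v$ and $e_l$ have disjoint supports for $l\le j/4$.

So only levels in $(j/4,j)$ contribute negatively to $\langle v,W\rangle$. Their keys are free. By (13), and since $R_jN_{j-1}\gamma_j=j^{-2}$,
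$$\mathbb E_t\langle v,W\rangle\ge-\sum_{j/4<l<j}R_l(2p_l+2N_l\gamma_j)=-O(j^{-2}).$$

Under $P_*$, coin $i$ has mean $\sum_lp_lR_le_{l,i}$. Since time $n$ is $\gamma_j$-settled, Pinsker's inequality gives
$$\sum_i|v_i|\,\mathbb E_t|\mu_i|\le\sum_{l>j/4}p_lR_l+\|v\|_1\sqrt{2\gamma_j}=O(j^{-2}).$$
By (12), $\sum_i|v_i|\,\mathbb E_ts_i^2\le3j^{-15}$. Combining these bounds with (15) yields $A_n(v)\ge-O(j^{-2})$.

Finally,
$$A_n(e_{j+1})=A_n(e_j)\cos\vartheta+A_n(v)\sin\vartheta,$$
where $|A_n(e_j)|\le\sqrt3$ by (12) and $1-\cos\vartheta=O(j^{-2})$. ∎

**Proof of Theorem 1.** Let $C$ exceed the sum of the constants in Lemmas 7 and 8, and set
$$\varepsilon_j:=C\sum_{j_0\le l<j}l^{-2}=O(1/j_0).$$
The value $D_0=-\mathbb E_{P_*}\ln\rho_0$ is the same for every planting and every hybrid.

*Choice of $j_0$.* Suppose an $r_j$-hybrid run has $A_n(e_j)\ge1-\varepsilon_{j+1}$. Then $\mathbb E_t\|s_n\|\ge1-O(1/j_0)$, while Lemma 6 gives $\mathbb E_t\|s_n\|^2\le1+O(1/j_0)$. Hence $\mathbb E_t(\|s_n\|-1)^2=O(1/j_0)$. Applying Lemma 6 again,
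$$D_n\ge\tfrac12-O(1/j_0),\qquad V_n\ge1-e^{-1/4}-O(j_0^{-1/2}).$$
Since $1-e^{-1/4}>0.22$, we can fix $j_0$ so that $D_0\le\frac12+\varepsilon$ and these bounds imply
$$D_n>\tfrac12-\varepsilon,\qquad V_n>\tfrac15.\tag{16}$$

*One stage.* For a greedy run and $j\ge j_0$, let $\tau_j$ be the first time with $\Gamma_n\le\gamma_j$, and put $\tau_{j_0-1}:=0$. These times are nondecreasing, and (2) gives $\tau_j\le2/(\eta\gamma_j)$. Consider the following property of a planting.

> $(S_j)$: Every greedy run with $A_{\tau_{j-1}}(e_j)\ge1-\varepsilon_j$ satisfies $A_{\tau_j}(e_{j+1})>1-\varepsilon_{j+1}$, and satisfies (16) for all $\tau_{j-1}\le n\le\tau_j$.

We claim that, given the first $r_j$ pairs, there is a $\nu_j$ such that $(S_j)$ holds whenever $M_k\ge\nu_j$ for all $k>r_j$.

If not, there is a sequence of plantings as in Lemma 5, each with a greedy run violating $(S_j)$. Pass to a subsequence on which $\tau_{j-1}$ and $\tau_j$ are constant and the same inequality fails at the same time. Lemma 5 produces an $r_j$-hybrid run with $A_{\tau_{j-1}}(e_j)\ge1-\varepsilon_j$. The same inequality fails for this run too, because the conclusions of $(S_j)$ are strict.

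In the hybrid run, $\tau_j$ is $\gamma_j$-settled, and $\tau_{j-1}$ is either zero or $\gamma_{j-1}$-settled. Lemma 7 gives $A_n(e_j)\ge1-\varepsilon_{j+1}$ throughout the stage, and hence (16). Together with Lemma 8 it gives $A_{\tau_j}(e_{j+1})>1-\varepsilon_{j+1}$. This contradiction proves the claim.

*All stages.* Choose the planting recursively. When bit $k$ is reached, only finitely many $j$ have $r_j<k$, and their thresholds $\nu_j$ depend only on pairs already chosen. Take $M_k$ at least as large as these thresholds, and then choose $L_k$. The resulting planting satisfies every $(S_j)$.

Since $A_0(e_{j_0})=1$, induction shows that every greedy run satisfies (16) for all $n\le\tau_j$ and all $j$. It remains to check that $\tau_j\to\infty$. Otherwise some $n=\tau_j$ would have $\Gamma_n=0$. The Cramér–Wold theorem would then give $g_n=f$, contradicting (16). ∎
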